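# On the limits of extending the weak majorant condition for Newton's method to non-simple solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George analyze Newton's method under a center-majorant and a restricted-majorant condition, normalized by a free invertible operator, and suggest that non-simple solutions are included. Their conditions in fact force the solution to be simple. We replace the center-majorant by an arbitrary function of the distance to the solution and keep the restricted majorant, whose derivative is convex. We then ask which non-simple solutions a convergence theorem with only these hypotheses can cover. In every real Banach space, the derivative at such a solution must be Fredholm of index zero with a one-dimensional kernel. In a Hilbert space of dimension at least two, the guaranteed linear factor is at least $t_0/2=0.5998\ldots$, where $t_0\tanh t_0=1$. If, in addition, the operator is $C^5$, the solution must have multiplicity three and the factor is at least $2\sqrt2/3=0.9428\ldots$. Both constants are sharp. The conclusions persist when the center condition is replaced by a radial bound on the inverse of the derivative, provided that the space is a Hilbert space of dimension at least three and the derivative at the solution is Fredholm.

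AMS subject classification: 65J15, 65H10, 47J25.

Keywords: Newton's method, weak majorant condition, non-simple solution, Banach space, lower bound.

## 1 Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $D\subset E_1$ be open, and let $G:D\to E_2$ be continuously Fréchet differentiable. A solution $x^*$ of

$$G(x)=0 \tag{1.1}$$

is called *simple* if $G'(x^*)$ is invertible. Newton's method approximates $x^*$ by

$$x_0\in D,\qquad x_{n+1}=N_G(x_n),\qquad N_G(x)=x-G'(x)^{-1}G(x), \tag{1.2}$$

with the convention $N_G(x^*)=x^*$.

At simple solutions, optimal convergence balls are known under Lipschitz and majorant conditions [3, 4, 13, 14]. Non-simple solutions have a separate theory [2, 5, 7, 9, 11]. It imposes regularity assumptions on higher derivatives, and typically gives linear convergence from a cone or a starlike set, with asymptotic factor $1/2$ at a double solution and $2/3$ at a triple one.

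The motivation for this article is the work of Argyros and George [1], whose aim is to bring as many operators as possible under the majorant principle. They replace $G'(x^*)$ in the majorant conditions by an invertible operator $M$, and state in [1, Remark 2.3(iii)] that the solution then need not be simple. However, their center condition at $x^*$ reads $\|M^{-1}(G'(x^*)-M)\|\le0$, so that $M=G'(x^*)$.

The idea survives this objection. The estimate for a Newton step uses the center condition only at points other than $x^*$, and it works with any function of $\|x-x^*\|$ that is less than one on the right-hand side. With this change, some non-simple solutions are covered, with convergence from a full ball. We determine how far the extension goes. The bounds below hold for every choice of $M$, of the center function, and of the restricted majorant with convex derivative. They apply to any theorem with only these hypotheses, however it is proved.

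**Novelty**

$(a_1)$ In any real Banach space, a non-simple solution can be covered only if $G'(x^*)$ is Fredholm of index zero with a one-dimensional kernel.

$(a_2)$ The infimum of the linear factors that can be guaranteed at non-simple solutions is $1/2$ on the real line. In every Hilbert space of dimension at least two it is $t_0/2=0.5998\ldots$, where $t_0>0$ and $t_0\tanh t_0=1$.

$(a_3)$ For $C^5$ operators on a Hilbert space of dimension at least two, a non-simple solution that is covered has multiplicity three. Its optimal factor is given by a formula in $G'''(x^*)$, whose least value is $2\sqrt2/3$. On the line, in contrast, every odd multiplicity occurs.

We also show that assuming a bound on $\|G'(x)^{-1}M\|$ directly does not remove these limits in Hilbert spaces of dimension at least three, when $G'(x^*)$ is Fredholm. We know of no earlier results of this kind.

Section 2 contains the definitions and the main theorems. Section 3 reduces the validity of a convergence theorem to inequalities between scalar functions. The main theorems are proved in Section 4, and the examples of Section 5 show that they are sharp.

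## 2 Preliminaries

We write $L(E_1,E_2)$ for the space of bounded linear operators and $U(x,r)$ for the open ball with center $x$ and radius $r$. Besides Banach's perturbation lemma, two known results are used.

**Lemma 2.1** ([8, Chapter IV, Section 5]) *If $B\in L(E_1,E_2)$ has closed range and finite-dimensional kernel, then all operators close enough to $B$ have these properties and the same index. In particular, if such a $B$ is a norm limit of invertible operators, then it is Fredholm of index zero.*

**Lemma 2.2** (Plastock [10]) *Let $F$ be a $C^1$ Fredholm map of index zero between Banach spaces of dimension at least three. Then $F$ is a local homeomorphism at each isolated point of the set $\{y: F'(y)\text{ is not surjective}\}$.*

**Definition 2.1** As in [1], a *majorant function* is a twice continuously differentiable function $h:[0,R)\to\mathbb R$ such that $h(0)=0$, $h'(0)=-1$, and $h'$ is convex and strictly increasing.

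Let $h$ be a majorant function, and let $w:(0,R)\to[0,\infty)$ be arbitrary. Let $M\in L(E_1,E_2)$ be invertible, and let $U(x^*,\bar\rho)\subset D$ with $0<\bar\rho\le R$. Consider the following conditions, for all $x$ with $0<s=\|x-x^*\|<\bar\rho$.

(H1) $\|M^{-1}(G'(x)-G'(x^*+\theta(x-x^*)))\|\le h'(s)-h'(\theta s)$ for each $\theta\in[0,1]$.

(H2) $\|M^{-1}(G'(x)-M)\|\le w(s)$.

(H3) $G'(x)$ is invertible and $\|G'(x)^{-1}M\|\le w(s)$.

**Definition 2.2** The *center criterion* $(h,w)$ consists of (H1) and (H2). The *inverse criterion* $(h,w)$ consists of (H1) and (H3). An operator *satisfies* a criterion at a solution $x^*$ if the two conditions hold for some $M$ and $\bar\rho$.

**Definition 2.3** A criterion is *valid* if there is $c>0$ with the following property: for every operator satisfying the criterion, the method (1.2) is well defined and converges to $x^*$ from each point of $U(x^*,\min\{c,\bar\rho\})$.

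A number $q\in(0,1)$ is a *factor* of the criterion if $c$ can be chosen so that, for all these operators,

$$\|N_G(x)-x^*\|\le q\|x-x^*\|\qquad\text{on }U(x^*,\min\{c,\bar\rho\}).$$

A criterion *covers* the solution $x^*$ of (1.1) if it is valid and $G$ satisfies it at $x^*$.

**Remark 2.3** (i) The hypotheses of [1] form the center criterion with $w=h_0'-h_0'(0)$, where $h_0$ is the center-majorant function. Since $\bar\rho$ is arbitrary, restricting (H1) to a smaller ball, as in [1], is allowed.

(ii) If $w$ is nondecreasing and takes a value less than one, then (H2) gives $\|M^{-1}G'(x^*)-I\|<1$, so $x^*$ is simple. This is why no monotonicity is imposed on $w$.

(iii) Newton's method may converge at a solution that no criterion covers (see Examples 5.3 and 5.4). Proving this then requires information beyond the criterion.

Let $t_0=1.19967\ldots$ be the positive root of $t\tanh t=1$. The main results follow.

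**Theorem 2.4** *Let $x^*$ be a non-simple solution of (1.1).*

(i) *If a center criterion covers $x^*$, then $G'(x^*)$ is Fredholm of index zero with a one-dimensional kernel, and every factor of the criterion is at least $1/2$.*

(ii) *Let $E_1$ be a Hilbert space of dimension at least three, and let $G'(x^*)$ be Fredholm. If an inverse criterion covers $x^*$, then $G'(x^*)$ has index zero and a one-dimensional kernel.*

(iii) *Let $E_1$ be a Hilbert space of dimension at least two, and let $G'(x^*)$ be Fredholm with a one-dimensional kernel. If a criterion of either type covers $x^*$, then each of its factors is at least $t_0/2$.*

*The constant $1/2$ is sharp on the line, and $t_0/2$ is sharp in every Hilbert space of dimension at least two.*

Suppose next that $G$ is $C^3$ and that $G'(x^*)$ is Fredholm of index zero, with kernel spanned by a unit vector $u$. Let $v^*\ne0$ be a bounded functional vanishing on the range of $G'(x^*)$. Put $T=v^*\circ G'''(x^*)$, with the sign of $v^*$ chosen so that $T(u,u,u)\ge0$. Define the parameters

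$$\lambda=\inf_{\|y\|=1}T(u,y,y),\qquad \tau=\sup_{\|y\|=\|z\|=1}|T(y,y,z)|,\qquad q^*=\frac{2\tau}{3\lambda}\quad(\text{if }\lambda>0). \tag{2.1}$$

The number $q^*$ does not depend on the scaling of $v^*$.

**Theorem 2.5** *Let $E_1$ be a Hilbert space of dimension at least two. Let $G$ be $C^5$ near $x^*$, and let $G'(x^*)$ be Fredholm of index zero with a one-dimensional kernel.*

(i) *If a criterion of either type covers $x^*$, then*

$$G''(x^*)=0,\qquad \lambda>0,\qquad \frac{2\sqrt2}{3}\le q^*\le1,$$

*and every factor of the criterion is at least $q^*$. In particular, $T(u,u,u)\neq0$, and $x^*$ has multiplicity three.*

(ii) *Conversely, if $G''(x^*)=0$, $\lambda>0$ and $q^*<q<1$, then a center criterion with factor $q$ covers $x^*$.*

*The value $q^*=2\sqrt2/3$ occurs in every such space.*

## 3 The properties of the majorant functions

For a majorant function $h$, define

$$\omega(s)=h'(s)+1,\qquad \mu(s)=\int_0^1\omega(\theta s)\,d\theta,\qquad \beta(s)=\omega(s)-\mu(s).$$

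Thus $s\beta(s)=sh'(s)-h(s)$ is the linearization error of $h$.

**Lemma 3.1** *The function $\mu$ is increasing, convex and continuously differentiable. For $0<s<R$,*

$$\beta(s)=s\mu'(s),\qquad 0<\mu(s)\le\tfrac12\omega(s)\le\beta(s)<\omega(s). \tag{3.1}$$

**Proof** The function $\mu$ inherits the first three properties from $\omega$. The identity follows from $(s\mu(s))'=\omega(s)$. The inequalities follow from $0<\omega(\theta s)\le\theta\omega(s)$ for $0<\theta\le1$. ∎

Let $G$ satisfy a criterion, and put

$$F(y)=M^{-1}G(x^*+y),\qquad A=F'(0).$$

For $0<s<\bar\rho$, define

$$a(s)=\begin{cases}1-\sup_{\|y\|=s}\|I-F'(y)\| &\text{for a center criterion},\\[2pt] \inf_{\|y\|=s}\|F'(y)^{-1}\|^{-1}&\text{for an inverse criterion}.\end{cases}$$

Then $a\ge1-w$ in the first case, and $a\ge1/w>0$ in the second.

**Lemma 3.2** *Let $0<s=\|y\|<\bar\rho$ and $0<t<\bar\rho$.*

(i) *We have $\|F'(y)-A\|\le\omega(s)$, $\|F(y)-Ay\|\le s\mu(s)$, and $\|F'(y)y-F(y)\|\le s\beta(s)$.*

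(ii) *We have $|a(s)-a(t)|\le|\omega(s)-\omega(t)|$.*

(iii) *If $a(s)>0$, then $F'(y)$ is invertible and $\|F'(y)^{-1}\|\le1/a(s)$.*

(iv) *If $x^*$ is not simple, then $a(s)\le\omega(s)$.*

**Proof** Item (i) follows from (H1) and $F(y)=\int_0^1F'(\theta y)y\,d\theta$. The quantities $\|I-B\|$ and $\inf_{\|z\|=1}\|Bz\|$ are $1$-Lipschitz in $B$, so (H1) gives (ii). Item (iii) is Banach's lemma in the center case and the definition of $a$ in the inverse case. If $a(s)>\omega(s)$, then (i), (iii) and Banach's lemma show that $A$ is invertible. This proves (iv). ∎

The next lemma is the basic estimate of [1, Lemma 4.3], written for a general $w$.

**Lemma 3.3** *Let $0<q<1$. A center criterion with $\beta\le q(1-w)$ on some interval $(0,c)$ is valid with factor $q$. So is an inverse criterion with $\beta w\le q$ on $(0,c)$.*

**Proof** In both cases $\beta(s)\le qa(s)$ for $0<s<\min\{c,\bar\rho\}$. Apply Lemma 3.2 to the identity

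$$N_G(x^*+y)-x^*=F'(y)^{-1}\big(F'(y)y-F(y)\big).\qquad∎$$

At a non-simple solution, the inequality $\beta\le qa$ is also necessary. The proof exhibits a Newton two-cycle, which is the usual way to show that a radius is optimal [3, 13, 14].

**Proposition 3.4** *Suppose that a criterion covers a non-simple solution of (1.1). Then $\beta(s)<a(s)$ for all small $s>0$. If $q$ is a factor of the criterion, then $\beta(s)\le qa(s)$ for all small $s>0$.*

**Proof** Let $c$ be as in Definition 2.3. Fix $0<s<\min\{c,\bar\rho\}$ with $\omega(s)\le1/2$, and put $m=\max\{a(s),\beta(s)\}$. By (3.1) and Lemma 3.2(iv), $0<m\le1/2$. Define $f$ by

$$f(0)=0,\qquad f'(t)=m+|\omega(t)-\omega(s)|.$$

Lemma 3.2(ii) gives $f'\ge a$. Moreover, $f'(0)\le1$ and $f'$ is strictly decreasing on $[0,s]$. Hence, for some $\rho_1\in(s,\bar\rho)$,

$$a(t)\le f'(t)<f(t)/t<1\qquad(0<t<\rho_1). \tag{3.2}$$

On the ball $U(0,\rho_1)$ of any nonzero Hilbert space, let $\widetilde G(x)=f(\|x\|)x/\|x\|$ and $\widetilde G(0)=0$. This operator is $C^1$, with $\widetilde G'(0)=f'(0)I$ and

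$$\widetilde G'(x)=f'(t)P_x+\frac{f(t)}t(I-P_x),\qquad t=\|x\|>0,$$

where $P_x$ is the orthogonal projection onto $\mathbb Rx$. By (3.2), $\widetilde G$ satisfies (H2) or (H3), whichever applies, with $M=I$ and the given $w$.

For $r,\theta\in[0,1]$, the convexity and monotonicity of $\omega$ give

$$|f'(rt)-f'(r\theta t)|\le\omega(rt)-\omega(r\theta t)\le\omega(t)-\omega(\theta t).$$

Since $f(t)/t=\int_0^1f'(rt)\,dr$, condition (H1) follows. Thus $\widetilde G$ satisfies the same criterion as $G$.

Finally, $f'(s)=m$ and $f(s)=s(m+\beta(s))$. Therefore

$$N_{\widetilde G}(x)=-\frac{\beta(s)}m\,x\qquad\text{for }\|x\|=s.$$

If $m=\beta(s)$, this is a two-cycle, contrary to validity. Hence $m=a(s)>\beta(s)$. If $q$ is a factor and $c$ is chosen accordingly, the same formula gives $\beta(s)/a(s)\le q$. ∎

**Remark 3.5** The test operator $\widetilde G$ can be placed in any nonzero Hilbert space. The lower bounds in Theorems 2.4 and 2.5 therefore remain true for criteria that are required to be valid on just one such space.

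## 4 Local analysis

Until the proof of Theorem 2.5(ii), $x^*$ is a non-simple solution covered by a criterion, and $q$ denotes either $1$ or a factor of that criterion. By (3.1) and Proposition 3.4, we may decrease $\bar\rho$ so that

$$0<\mu\le\beta<a,\qquad \omega<2a,\qquad \beta\le qa\qquad\text{on }(0,\bar\rho). \tag{4.1}$$

In particular, $F'(y)$ is invertible for $0<\|y\|<\bar\rho$.

We first show that $\mu<a$ rules out two independent directions in which $A$ is arbitrarily small. Such directions would allow us to shorten a nearly shortest path between antipodal points by a fixed proportion. The quantity minimized is a variant of Schäffer's girth of a sphere [12], with length measured in the quasihyperbolic metric [6]. Cesàro means, as in the mean ergodic theorem, take the place of a projection onto the kernel.

**Proposition 4.1** *For a center criterion, $A$ is bounded below on a closed subspace of codimension at most one.*

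**Proof** Suppose not. For $\eta>0$, let $\Gamma_\eta$ be the set of piecewise $C^1$ paths $\gamma:[0,1]\to E_1\setminus\{0\}$ such that

$$\gamma(1)=-\gamma(0),\qquad \|A\gamma(t)\|\le\eta\|\gamma(t)\|\quad\text{for all }t.$$

Put

$$\ell(\gamma)=\int_0^1\frac{\|\gamma'(t)\|}{\|\gamma(t)\|}\,dt,\qquad L_\eta=\inf_{\gamma\in\Gamma_\eta}\ell(\gamma).$$

Both $\Gamma_\eta$ and $\ell$ are invariant under dilations.

*Step 1: $2\le L_\eta\le12$.* If $y$ is a point of largest norm on $\gamma\in\Gamma_\eta$, then the ordinary length of $\gamma$ is at least $\|y-\gamma(0)\|+\|y+\gamma(0)\|\ge2\|y\|$. Hence $\ell(\gamma)\ge2$.

By our supposition, there is a unit vector $u_1$ with $\|Au_1\|\le\eta/3$. Take a functional $u^*$ with $\|u^*\|=u^*(u_1)=1$. There is then also a unit vector $u_2\in\ker u^*$ with $\|Au_2\|\le\eta/3$. The polygon with vertices $u_1,u_2,-u_1$ has ordinary length at most $4$. Its points $y=\pm(1-t)u_1+tu_2$ satisfy

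$$\|y\|\ge\max\{1-t,\,2t-1\}\ge\tfrac13,\qquad \|Ay\|\le\tfrac{\eta}{3}.$$

So the polygon belongs to $\Gamma_\eta$ and has $\ell\le12$.

Since $L_\eta$ is monotone in $\eta$, it has a limit $L\in[2,12]$ as $\eta\to0$.

*Step 2: two auxiliary maps.* Define the odd map

$$S(y)=y-\tfrac12\big(F(y)-F(-y)\big).$$

For $0<s=\|y\|<\bar\rho$, the definition of $a$ and Lemma 3.2(i) give

$$\|S'(y)\|\le1-a(s),\qquad \|S(y)\|\le s,\qquad \|S(y)-y\|\le\|Ay\|+s\mu(s). \tag{4.2}$$

Letting $y\to0$ in $\|I-F'(y)\|<1$ gives $\|I-A\|\le1$. Hence the means $V_n=\frac1n\sum_{j=0}^{n-1}(I-A)^j$ satisfy

$$\|V_n\|\le1,\qquad \|AV_n\|\le\frac2n,\qquad \|V_ny-y\|\le n\|Ay\|. \tag{4.3}$$

Here we used $nAV_n=I-(I-A)^n$ and $\|(I-A)^jy-y\|\le j\|Ay\|$.

*Step 3: shortening.* Fix $s_0\in(0,\bar\rho)$ with $\mu(s_0)\le1/4$, and put $J=[e^{-13}s_0,s_0]$. For $n\ge8$, choose $\gamma\in\Gamma_{1/n^2}$ with

$$\ell(\gamma)\le L_{1/n^2}+\frac1n\le13.$$

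Dilate it so that $\max_t\|\gamma(t)\|=s_0$. The variation of $\log\|\gamma(t)\|$ is at most $\ell(\gamma)$, so $\|\gamma(t)\|\in J$ for all $t$.

Let $\tilde\gamma=V_n\circ S\circ\gamma$. Its endpoints are antipodal, because $S$ is odd. For a point $y$ on $\gamma$ with $s=\|y\|$, the estimates (4.2) and (4.3) yield

$$\|V_nS(y)-y\|\le\|S(y)-y\|+\|V_ny-y\|\le\Big(\mu(s)+\frac2n\Big)s.$$

Consequently,

$$\|V_nS(y)\|\ge\Big(1-\mu(s)-\frac2n\Big)s\ge\frac s2,\qquad \|AV_nS(y)\|\le\frac{2s}n.$$

Thus $\tilde\gamma\in\Gamma_{4/n}$, and

$$L_{4/n}\le\ell(\tilde\gamma)\le\Big(L_{1/n^2}+\frac1n\Big)\max_{s\in J}\frac{1-a(s)}{1-\mu(s)-2/n}.$$

The interval $J$ does not depend on $n$. Letting $n\to\infty$, we obtain

$$L\le L\,\max_{s\in J}\frac{1-a(s)}{1-\mu(s)}.$$

The maximum is less than one, since $a$ is continuous and $a>\mu$. This contradicts $L\in[2,12]$. ∎

Condition (H3) need not survive passing to the odd part of $F$. For inverse criteria we use Lemma 2.2 instead.

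**Proposition 4.2** *If $E_1$ is a Hilbert space of dimension at least three and $A$ is Fredholm, then $\dim\ker A\le1$.*

**Proof** By Lemma 2.1, $A$ has index zero. Let $K=\ker A$ and $K'=(\operatorname{ran}A)^\perp$, and suppose that their common dimension is at least two.

Take a smooth function $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For small $\delta>0$, the map

$$y\mapsto Ay+\zeta(\|y\|/\delta)\big(F(y)-Ay\big)$$

is $C^1$ on all of $E_1$. By Lemma 3.2(i), its derivative differs from $A$ by $O(\omega(2\delta))$, so it is Fredholm of index zero. It agrees with $F$ near $0$. By Lemma 2.2, $F$ has a continuous local inverse $g$ defined near $0$. Away from $0$, the map $g$ is $C^1$ and $\|g'(p)\|\le1/a(\|g(p)\|)$.

Let $P$ be the orthogonal projection onto $K$. Choose $\nu>0$ with $\|Ay\|\ge\nu\|y-Py\|$ for all $y$. Let $p\in K'\setminus\{0\}$ be so small that $y=g(p)$ and $s=\|y\|$ satisfy $\mu(s)\le\nu$. Since $p\perp Ay$,

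$$\|p\|^2=\|F(y)-Ay\|^2-\|Ay\|^2\le\mu(s)^2\big(s^2-\|y-Py\|^2\big)=\mu(s)^2\|Py\|^2.$$

Therefore $\chi(p)=Pg(p)/\|Pg(p)\|$ is defined for small $p\in K'\setminus\{0\}$, and

$$\|\chi'(p)\|\le\frac{\|g'(p)\|}{\|Pg(p)\|}\le\frac{\mu(s)}{a(s)\|p\|}<\frac1{\|p\|}.$$

Any two points of a small sphere $\{p\in K':\|p\|=t\}$ are joined on it by an arc of length at most $\pi t$. The image of this arc under $\chi$ lies on the unit sphere of $K$ and has length less than $\pi$. Hence $\chi$ takes no pair of antipodal values on such a sphere.

On the other hand, fix a unit vector $u\in K$. The operator $A:K^\perp\to\operatorname{ran}A$ is invertible. So the implicit function theorem gives a continuous function $z(\xi)\in K^\perp$, with $z(0)=0$, such that $p(\xi)=F(\xi u+z(\xi))\in K'$ for small real $\xi$. We have $p(0)=0$, and $p(\xi)\ne0$ for $\xi\ne0$ by injectivity. For every small $t>0$, there are thus $\xi_-<0<\xi_+$ with $\|p(\xi_\pm)\|=t$. Then $\chi(p(\xi_\pm))=\pm u$, a contradiction. ∎

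For a one-dimensional kernel, we combine a Lyapunov–Schmidt elimination with integration along chords parallel to the kernel.

**Lemma 4.3** *Let $E_1$ be a Hilbert space of dimension at least two. Let $A$ be Fredholm, with kernel spanned by a unit vector $u$. There is a unit vector $v\perp\operatorname{ran}A$ such that $\varphi(y)=\langle F(y),v\rangle$ satisfies*

$$\varphi'(y)u\ge(1-o(1))\,a(\|y\|)\qquad(y\to0). \tag{4.4}$$

*Moreover, for each $r\in(0,1)$,*

$$\int_r^1k_r(\kappa)\,s\mu'(\kappa s)\,d\kappa\le(q+o(1))\,\mu(s)\qquad(s\to0), \tag{4.5}$$

*where $k_r(\kappa)=\kappa^2/\sqrt{\kappa^2-r^2}\ge2r$.*

**Proof** By Lemma 2.1, $A$ has index zero, so $\operatorname{ran}A=v^\perp$ for a unit vector $v$. For $s=\|y\|$, Lemma 3.2(i) gives

$$|\varphi(y)|\le s\mu(s),\qquad \|\varphi'(y)\|\le\omega(s),\qquad \|F'(y)u\|\le\omega(s). \tag{4.6}$$

Let $\Pi$ be the orthogonal projection onto $v^\perp$. For small $y$, the operators $\Pi F'(y):u^\perp\to v^\perp$ have uniformly bounded inverses. Hence there is $z\perp u$ with $\Pi F'(y)(u+z)=0$ and $\|z\|=O(\omega(s))$. As $\|u+z\|\ge1$, we get

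$$a(s)\le\|F'(y)(u+z)\|=|\varphi'(y)(u+z)|\le|\varphi'(y)u|+O(\omega(s)^2).$$

By (4.1), $\omega(s)^2=o(a(s))$. Thus $\varphi'(y)u$ does not vanish on a small punctured ball. This set is connected, so (4.4) holds after changing the sign of $v$ if necessary.

Take a unit vector $e\perp u$ and put $b=\sqrt{1-r^2}$. The points $s(re\pm bu)$ have norm $s$. By (4.6), (4.4) and (4.1),

$$2s\mu(s)\ge\varphi(s(re+bu))-\varphi(s(re-bu))\ge\frac{2s(1-o(1))}q\int_0^b\beta\big(s\sqrt{r^2+t^2}\big)\,dt.$$

Substituting $\kappa=\sqrt{r^2+t^2}$ and using $\beta(\kappa s)=\kappa s\mu'(\kappa s)$ gives (4.5). Finally, $k_r(\kappa)=(r^2+t^2)/t\ge2r$. ∎

**Proof of Theorem 2.4** (i) By Proposition 4.1, $A$ has closed range and a kernel of dimension at most one. By Lemma 2.1, it is Fredholm of index zero. Since it is not invertible, its kernel is spanned by a unit vector $u$.

We have $\|su-F(su)\|\le\int_0^s(1-a(t))\,dt$. Together with Lemma 3.2(i), this gives

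$$\int_0^sa(t)\,dt\le\|F(su)\|\le s\mu(s).$$

Since $\mu$ is convex and $\mu(0)=0$,

$$\int_0^s\beta(t)\,dt=s\mu(s)-\int_0^s\mu(t)\,dt\ge\tfrac12s\mu(s).$$

Now $\beta\le qa$ implies $q\ge1/2$.

(ii) This follows from Lemma 2.1 and Proposition 4.2, since $A$ is not invertible.

(iii) Take $r=1/\cosh t_0=0.552\ldots$, so that $b=\sqrt{1-r^2}=\tanh t_0=1/t_0$. Extend $k_r$ by zero to $[0,r]$. Then

$$\int_0^1k_r(\kappa)\,d\kappa=\int_0^b\sqrt{r^2+t^2}\,dt=\frac12\Big(\tanh t_0+\frac{t_0}{\cosh^2t_0}\Big)=\frac{t_0}2.$$

So $k_r-t_0/2$ has integral zero. It is negative on $(0,r)$, and it is positive on $(r,1)$ because $2r>t_0/2$. Since $\mu'$ is nondecreasing,

$$\int_0^1\Big(k_r(\kappa)-\frac{t_0}2\Big)\big(\mu'(\kappa s)-\mu'(rs)\big)\,d\kappa\ge0.$$

The left-hand side of (4.5) is therefore at least $(t_0/2)\mu(s)$. Dividing by $\mu(s)$ and letting $s\to0$ gives $q\ge t_0/2$.

Sharpness is shown in Examples 5.1 and 5.2. ∎

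**Proof of Theorem 2.5** (i) Take $v$ and $\varphi$ from Lemma 4.3. Compute (2.1) with $v^*=\langle M^{-1}\cdot,v\rangle$, so that $T=\varphi'''(0)$. We shall find $\lambda>0$, which also shows that this $v^*$ has the required sign.

Since $\varphi'(0)=0$ and $\varphi$ is $C^5$, Taylor's formula gives

$$\varphi'(y)u+\varphi'(-y)u=T(u,y,y)+O(\|y\|^4).$$

By (4.4), it follows that

$$(2-o(1))\,a(s)\le\lambda s^2+O(s^4). \tag{4.7}$$

If $\lambda\le0$, then $\mu(s)<a(s)=O(s^4)$. But (4.5), with $r=1/\sqrt2$ and $k_r\ge\sqrt2$, gives

$$\sqrt2\,\big(\mu(s)-\mu(s/\sqrt2)\big)\le(1+o(1))\,\mu(s).$$

Hence $\mu(s/\sqrt2)\ge0.29\,\mu(s)$ for all small $s$. Iterating from a fixed small $s$, we obtain

$$0<0.29^n\mu(s)\le\mu(2^{-n/2}s)=O(4^{-n}),$$

which is impossible. Thus $\lambda>0$.

By (4.1) and (4.7), $\beta(s)\le q(\lambda/2+o(1))s^2$. Consequently,

$$\omega(s)=\beta(s)+\int_0^s\frac{\beta(t)}t\,dt\le q\Big(\frac{3\lambda}4+o(1)\Big)s^2.$$

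Since $\|F'(y)-A\|\le\omega(\|y\|)$, we conclude that $G''(x^*)=0$. Hence $\varphi'(y)=\frac12T(y,y,\cdot)+O(\|y\|^3)$, and (4.6) gives $\tau/2\le3q\lambda/4$. This says that $q^*\le q$, both for $q=1$ and for every factor $q$.

Finally, take a unit vector $e\perp u$ and put $y_\pm=(u\pm e)/\sqrt2$. Then

$$2\tau\ge T(y_+,y_+,y_+)+T(y_-,y_-,y_-)=\frac{T(u,u,u)+3T(u,e,e)}{\sqrt2}\ge2\sqrt2\,\lambda.$$

Therefore $q^*\ge2\sqrt2/3$.

(ii) Here we use the freedom in $M$ to scale down the regular part of the equation. Fix $\tau_1$ with $\tau<\tau_1<3q\lambda/2$. Choose $p_0\in E_2$ with $v^*(p_0)=1$, and let $B:u^\perp\to\ker v^*$ be the invertible restriction of $G'(x^*)$. For $0<\varepsilon<1$, define the invertible operator $M$ by

$$M^{-1}p=v^*(p)\,u+\varepsilon B^{-1}\big(p-v^*(p)p_0\big).$$

Then $F=\varphi u+\varepsilon W$, where $\varphi(y)=v^*(G(x^*+y))$, and $W$ takes values in $u^\perp$ and does not depend on $\varepsilon$. Moreover, $A(\xi u+z)=\varepsilon z$ for $z\perp u$.

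Fix $\varepsilon$ with $\tau+\varepsilon\|W'''(0)\|<\tau_1$. Since $F''(0)=0$, we have $\|F''(te)(e,\cdot)\|\le\tau_1t$ for small $t\ge0$, uniformly over unit vectors $e$. Integration along rays gives (H1) on a small ball, with

$$h(s)=\frac{\tau_1s^3}6-s,\qquad \beta(s)=\frac{\tau_1s^2}3.$$

To verify (H2), put $s=\|y\|$ and $X=F'(y)-A$, so that $\|X\|=O(s^2)$. Let $d=\xi u+z$ be a unit vector with $z\perp u$. The number

$$\langle(I-A)d,Xd\rangle=\xi^2\langle u,Xu\rangle+\xi\langle u,Xz\rangle+(1-\varepsilon)\langle z,Xd\rangle$$

differs from $\langle u,Xu\rangle$ by at most $3\|X\|\|z\|$. Therefore

$$\begin{aligned}\|(I-F'(y))d\|^2&\le1-\varepsilon\|z\|^2-2\langle u,Xu\rangle+6\|X\|\|z\|+\|X\|^2\\&\le1-2\langle u,Xu\rangle+(1+9/\varepsilon)\|X\|^2.\end{aligned}$$

Now $\langle u,Xu\rangle=\varphi'(y)u\ge\lambda s^2/2-O(s^3)$, and $\tau_1/(3q)<\lambda/2$. Thus (H2) holds for small $s$ with $w(s)=1-\tau_1s^2/(3q)$. As $\beta=q(1-w)$, Lemma 3.3 applies.

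The last assertion is shown in Example 5.3. ∎

## 5 Special cases and examples

We take $M=I$ and $x^*=0$ throughout. In Examples 5.2 and 5.3, the space is $\mathbb R\oplus H$, where $H$ is any nonzero Hilbert space. Its points are written $y=(\xi,z)$, and $s=\|y\|$.

**Example 5.1** For an integer $m\ge2$, let $G(x)=|x|^{m-1}x/m$ on $(-1,1)$. It satisfies the center criterion

$$h(s)=\frac{s^m}m-s,\qquad w(s)=1-s^{m-1}.$$

Here $\beta(s)=(1-1/m)s^{m-1}$, so Lemma 3.3 gives the factor $1-1/m$. The case $m=2$ attains the bound in Theorem 2.4(i). Odd $m$ gives polynomials with solutions of every odd multiplicity $m\ge3$, so Theorem 2.5(i) fails on the line.

On $\mathbb C=\mathbb R^2$, the operator $G(z)=z^m/m$ satisfies the inverse criterion with the same $h$ and with $w(s)=s^{1-m}$. The factor is again $1-1/m$, and the kernel has dimension two. Hence the restriction on the dimension in Theorem 2.4(ii) is necessary.

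**Example 5.2** Let

$$G(\xi,z)=(\varphi(\xi,z),z),\qquad \varphi(\xi,z)=\int_0^\xi\sqrt{t^2+\|z\|^2}\,dt.$$

Then $\partial_\xi\varphi=s$ and $\nabla_z\varphi=z\operatorname{arsinh}(\xi/\|z\|)$. The latter extends continuously by zero to $z=0$. Hence $G$ is $C^1$, and $G'(0)$ is the orthogonal projection onto $H$.

Writing $\xi=\|z\|\sinh t$, we obtain

$$\|\nabla_z\varphi\|=\frac{|t|}{\cosh t}\,s\le\frac{t_0}{\cosh t_0}\,s=\sqrt{t_0^2-1}\;s.$$

So $\|\nabla\varphi\|\le t_0s$. Since $\nabla\varphi$ is positively homogeneous of degree one, (H1) holds with the Lipschitz majorant $h(s)=t_0s^2/2-s$.

The operator $I-G'(y)$ has the single nonzero row $(1-s,-\nabla_z\varphi)$. Hence (H2) holds with $w(s)=\sqrt{1-2s+t_0^2s^2}$. As $\beta(s)=t_0s/2$,

$$\lim_{s\to0}\frac{\beta(s)}{1-w(s)}=\frac{t_0}2.$$

By Lemma 3.3, every $q\in(t_0/2,1)$ is a factor of this criterion. Thus Theorem 2.4(iii) is sharp.

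**Example 5.3** For $\alpha>0$, let

$$G_\alpha(\xi,z)=\big(\xi^3/3+\alpha\xi\|z\|^2,\;z\big).$$

Newton's method converges from every point. Indeed, the first step makes $z=0$, and each later step multiplies $\xi$ by $2/3$.

For $\alpha=1$, the functional $\frac12T(y,y,\cdot)$ is represented by the vector $(s^2,2\xi z)$. Hence $\lambda=2$, $\tau=2\sqrt2$, and $q^*=2\sqrt2/3$. Thus the constant in Theorem 2.5 is sharp.

For $\alpha=1/2$, we have $\lambda=1$ and $\tau\ge T(u,u,u)=2$. So $q^*\ge4/3$, and no criterion of either type covers the solution.

**Example 5.4** On a Hilbert space of dimension at least two, let $G(x)=\|x\|^px$ with $0<p\le1$. Then $G'(0)=0$, and $G'(x)=s^p(I+pP_x)$ for $s=\|x\|>0$. Near zero, the inequalities (H1) and (H2) hold with

$$h(s)=s^{1+p}-s,\qquad w(s)=1-s^p,\qquad \beta(s)=ps^p.$$

For $p<1$, the derivative $h'$ is not convex, which is allowed in [4] but not in [1]. The proof of Lemma 3.3 still applies and gives the factor $p$, although the kernel is the whole space. So Theorem 2.4(i) does not extend to Hölder majorants.

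For $p=1$, the function $h$ is a majorant function and $a=\mu=\beta$. Hence the strict inequality $\mu<a$ used in Proposition 4.1 cannot be weakened to $\mu\le a$.

## 6 Conclusion

The weak majorant analysis of [1] does extend to non-simple solutions once the center function is allowed to be non-monotone. With a convex majorant derivative, the extension is confined to Fredholm derivatives with a one-dimensional kernel, in every real Banach space. In Hilbert spaces of dimension at least two, the infimum of the guaranteed factors at non-simple solutions is $t_0/2$ for $C^1$ operators and $2\sqrt2/3$ for $C^5$ operators.

We have not decided the borderline case $q^*=1$ of Theorem 2.5. We also leave open whether Theorem 2.4(ii) holds without the Hilbert space or the Fredholm assumption.

## References

[1] I. K. Argyros and S. George, *On the complexity of extending the convergence domain of Newton's method under the weak majorant condition*. Canad. Math. Bull. **67**(2024), no. 3, 781–795.

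[2] D. W. Decker, H. B. Keller, and C. T. Kelley, *Convergence rates for Newton's method at singular points*. SIAM J. Numer. Anal. **20**(1983), 296–314.

[3] O. P. Ferreira, *Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle*. IMA J. Numer. Anal. **29**(2009), 746–759.

[4] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*. J. Comput. Appl. Math. **235**(2011), 1515–1522. arXiv:1002.4534.

[5] A. Fischer, A. F. Izmailov, and M. Jelitte, *Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives*. Preprint, Optimization Online, 2023.

[6] F. W. Gehring and B. P. Palka, *Quasiconformally homogeneous domains*. J. Analyse Math. **30**(1976), 172–199.

[7] A. O. Griewank, *Analysis and modification of Newton's method at singularities*. Ph.D. thesis, Australian National University, 1980.

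[8] T. Kato, *Perturbation theory for linear operators*, 2nd ed., Springer, Berlin, 1976.

[9] C. Oberlin and S. J. Wright, *An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems*. Math. Program. **117**(2009), 355–386.

[10] R. A. Plastock, *Nonlinear Fredholm maps of index zero and their singularities*. Proc. Amer. Math. Soc. **68**(1978), 317–322.

[11] G. W. Reddien, *On Newton's method for singular problems*. SIAM J. Numer. Anal. **15**(1978), 993–996.

[12] J. J. Schäffer, *Inner diameter, perimeter, and girth of spheres*. Math. Ann. **173**(1967), 59–79.

[13] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*. J. Assoc. Comput. Mach. **26**(1979), 250–258.

[14] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*. IMA J. Numer. Anal. **20**(2000), 123–134.
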